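# Nurture-then-Nature Teaching Has Approximation Threshold $\sqrt{\log N}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Nurture-then-Nature teaching, a teacher gives at most $B$ examples to a version space learner, who then receives $n$ i.i.d. examples. The teacher wants the final error to be small under every distribution. We determine how well this objective can be approximated on a finite instance of size $N$. Minimizing the VC dimension of the version space, previously proposed as an optimal solution, can miss the optimal error by a factor $\Omega(\log N)$. We give a quasi-polynomial time teacher that uses $O(B\log N)$ examples and comes within a factor $O(\sqrt{\log N\log\log N})$ of the best teacher with budget $B$. We prove that this is optimal up to a factor $\log\log N$. Unless NP has randomized subexponential algorithms, no quasi-polynomial time teacher achieves $o(\sqrt{\log N/\log\log N})$, even with $2^{\sqrt{\log N}}B$ examples. In contrast, a teacher who knows the distribution can get arbitrarily close to the optimal expected error in polynomial time, with logarithmic overhead in the budget.

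## 1 INTRODUCTION

Machine Teaching asks for a small dataset that brings a learner to a target concept $h^*$ (Goldman & Kearns, 1995). The recent Nurture-then-Nature (NtN) framework (Anonymous, n.d.) considers a teacher whose budget is too small to finish the job. The learner completes its education on random data, so the teacher should spend its examples on whatever random data teaches poorly.

The central objective of that work is the worst error in the final version space, with high probability and under the worst distribution. Its Theorem 1 states that a teacher minimizes this objective by minimizing the VC dimension $d$ of the surviving class. The argument uses the error bound $O((d+\log(1/\delta))/n)$. That bound is attained by a carefully chosen learner (Hanneke, 2016a), but it does not hold for every member of the version space. As we show, the resulting teacher can lose a factor $\Omega(\log N)$, where $N$ is the number of inputs plus the number of hypotheses. Whenever the optimal error is positive, giving no examples at all loses only $O(\log N)$. The problem that motivated the framework therefore remains:

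*How close to the optimal final error can an efficient teacher get?*

We answer this for arbitrary finite classes, in both settings of the framework.

1. In the **Instance Agnostic** setting, the answer for quasi-polynomial time is $\sqrt{\log N}$, up to $\log\log N$ factors. Theorem 5 gives the teacher and Theorem 6 the matching hardness result. The threshold is the same for every budget overhead from $O(\log N)$ to $2^{\sqrt{\log N}}$.

2. In the **Instance Aware** setting, the barrier disappears. Theorem 7 gives a polynomial time teacher with ratio arbitrarily close to $1$. It makes no linearity assumption on the risk of the version space learner.

The main new tool is Theorem 4. It is an algorithm that either finds a large star in a class or certifies that all consistent hypotheses generalize well.

## 2 RELATED WORKS

Exact teaching is a set cover problem (Goldman & Kearns, 1995). Budgeted and approximate single-phase teaching have been studied by Kobayashi & Shinohara (2009), Singla et al. (2014) and Telle et al. (2026). For finite classes, the NtN paper approximately maximizes the number of eliminated hypotheses. To our knowledge, no ratio $o(\log N)$ for its error objective was known with logarithmic overhead.

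Consistent learners can be a logarithmic factor worse than optimal ones (Auer & Ortner, 2007). Let $\mathfrak s$ be the star number of Hanneke & Yang (2015). For $n\ge d$, the worst-case error of consistent learners is of order between $(d+\log\min\{\mathfrak s,n\})/n$ and $d\log(2\min\{\mathfrak s,n\})/n$ (Hanneke, 2016b). Zhivotovskiy & Hanneke (2018) sharpen the upper bound using local entropy. If $\mathfrak s$ were known, these bounds and the trivial bound $O(\log N/n)$ would estimate the error within $O(\sqrt{\log N})$. However, a largest star is a maximum induced matching, which is hard to approximate even within polynomial factors (Chalermsook et al., 2013).

The VC dimension can be computed in time $N^{O(\log N)}$ (Papadimitriou & Yannakakis, 1996). Under standard hypotheses, approximating it also needs superpolynomial time (Manurangsi & Rubinstein, 2017; Manurangsi, 2023). We therefore allow quasi-polynomial time, where those hardness results no longer apply.

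Our algorithms use packing bounds (Haussler, 1995), iterative reweighting (Brönnimann & Goodrich, 1995), and the idea of guessing logarithmically many members of a hidden solution (Feige & Seltser, 1997). The closest combinatorial precedent for Theorem 4 is the multiscale construction of homogeneous sets in graphs of bounded VC dimension by Fox et al. (2019). Counting small traces is familiar from shallow-cell complexity (Chan et al., 2012).

Our reduction starts from the graphs of Feige et al. (1996), amplified by sampling (Berman & Schnitger, 1992; Zuckerman, 1996). It prunes a self-reduction tree, as in work on membership comparability (Ogihara, 1995). Theorem 7 combines the importance sampling of Karp & Luby (1983) with threshold rounding for stochastic covering (Shmoys & Swamy, 2006).

## 3 PROBLEM FORMULATION

### 3.1 THE LEARNER AND THE ENVIRONMENT

We are given a finite input space $\mathcal X$, a finite class $\mathcal H$ written as a table, and a target $h^*\in\mathcal H$. Put $N=|\mathcal X|+|\mathcal H|$ and assume $N\ge16$. We write $\log$ for $\log_2$.

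Only the error regions of the hypotheses matter:
$$\mathcal F=\big\{\{x:h(x)\ne h^*(x)\}:h\in\mathcal H\big\}.$$
Under a distribution $P$ on $\mathcal X$, a hypothesis with region $A$ has risk $P(A)$. It is consistent with a correctly labeled dataset exactly when $A$ contains none of its inputs.

Let $d$ be the VC dimension of $\mathcal F$. For binary labels, this is the VC dimension of $\mathcal H$. Note that $\emptyset\in\mathcal F$. We delete the region $\mathcal X$ if it is present, since any example eliminates it.

### 3.2 THE TEACHER

In the Nurture phase the teacher labels a set $T\subseteq\mathcal X$, which leaves
$$\mathcal F_T=\{A\in\mathcal F:A\cap T=\emptyset\}.$$
In the Nature phase the learner receives $D\sim P^n$, where $n\ge1$, and keeps the regions that avoid $D$.

**Definition 1** (Overhead & Ratio). *A teaching algorithm has overhead $\beta$ and ratio $\rho$ if, given a budget $B\ge1$, it outputs at most $\beta B$ examples whose objective value is at most $\rho$ times the best value attainable with $B$ examples.*

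## 4 INSTANCE AGNOSTIC TEACHING SETTING

**Teaching objective**: Fix $\delta\in(0,1/4]$. For $\mathcal G\subseteq\mathcal F$, define
$$\mathrm{err}(\mathcal G)=\inf\Big\{\epsilon\ge0:\ \forall P,\ \ \mathbb P_{D\sim P^n}\big(\exists A\in\mathcal G:\ A\cap D=\emptyset,\ P(A)>\epsilon\big)\le\delta\Big\}.$$
This quantity is monotone in $\mathcal G$. The teacher competes with $\mathrm{OPT}=\min_{|T|\le B}\mathrm{err}(\mathcal F_T)$, which is objective (3) of the NtN paper.

**Definition 2** (Stars & Shallow Traces). *A star of size $t$ in $\mathcal G$ is a list of pairs $(x_i,A_i)_{i\le t}$ with $A_i\in\mathcal G$ such that $x_i\in A_j$ if and only if $i=j$. With $k=\lceil2\log N\rceil$, the shallow trace count of $\mathcal G$ on $X'\subseteq\mathcal X$ is*
$$M(X',\mathcal G)=\max_{Y\subseteq X'}\big|\{A\cap Y:A\in\mathcal G,\ |A\cap Y|\le k\}\big|.$$
*We write $M(\mathcal G)=M(\mathcal X,\mathcal G)$.*

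The next two lemmas follow classical arguments (Blumer et al., 1989; Ehrenfeucht et al., 1989; Hanneke, 2016b). All proofs are in the appendix.

**Lemma 1.** *Let $\mathcal G$ be nonempty with VC dimension $d'$, and put $M'=\min\{M(\mathcal G),(2n+1)^{d'}\}$. Then $\mathrm{err}(\mathcal G)\le\frac4n\log\frac{4M'}\delta$.*

**Lemma 2.** *The following lower bounds hold.*

1. *If $\mathcal G$ contains a nonempty region, then $\mathrm{err}(\mathcal G)\ge\min\{\frac12,\frac{\ln(1/\delta)}{2n}\}$.*
2. *If $\mathcal G$ shatters $u$ points, or contains a star of size $2^u\le n$, then $\mathrm{err}(\mathcal G)\ge\min\{\frac12,\frac{u-1}{8n}\}$.*

### 4.1 THE LIMITS OF VC REDUCTION

Lemma 2 identifies two obstacles to learning from Nature: shattered sets and stars. A teacher who minimizes the VC dimension addresses only the first.

**Proposition 3.** *There are binary instances with $B=1$ on which every teaching set that minimizes the remaining VC dimension has error $\Omega(\log N)\cdot\mathrm{OPT}$, with $\mathrm{OPT}>0$.*

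### 4.2 FINDING STARS

A better teacher must detect stars. Although a largest star is hard to find, many shallow traces guarantee a large star that we can construct.

**Theorem 4.** *Let $\mathcal G\subseteq\mathcal F$ have VC dimension at most $d'$, where $d'\ge1$, and let $\lambda$ be an integer with $1\le\lambda\le\log N+2$. A deterministic algorithm running in time $N^{O(\lambda\log N)}$ either returns a star of size $2^\lambda$ in $\mathcal G$ or fails. It can fail only if*
$$\log M(\mathcal G)=O(d'\lambda\log\log N).$$

The algorithm doubles the size of a star $\lambda$ times. To double, it generates many smaller stars whose regions rarely cover any given point, and merges four of them. This requires the regions within each smaller star to be close together.

Enforcing closeness at full precision at every level would cost $d'\lambda^2$ in place of $d'\lambda$, which would not give the square root. We avoid this by letting the precision at level $\ell$ depend on the largest power of two dividing $\ell$.

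### 4.3 A NEAR-OPTIMAL TEACHER

**Theorem 5.** *There is a deterministic instance agnostic teacher with running time $N^{O(\log^2N)}$ that outputs at most $\lceil8B\ln N\rceil$ examples and has ratio*
$$O\Big(\min\Big\{\sqrt{\log N\,\log\log N},\ \ d\log\log N\Big\}\Big).$$

The teacher maintains weights on the inputs and searches the light regions for a large shattered set or star. An optimal teaching set eliminates at least half of any such obstacle, so each one found tells us which weights to increase. When none is found, the teacher eliminates the heavy regions. Theorem 4 then certifies that Nature handles the rest.

**Remark 1.** *Logarithmic overhead is necessary for any finite ratio, unless NP has quasi-polynomial time algorithms. By Lemma 2, zero error means hitting every nonempty region, so the hardness of set cover applies (Dinur & Steurer, 2014).*

### 4.4 A MATCHING LOWER BOUND

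**Theorem 6.** *Suppose a deterministic instance agnostic teacher has running time $2^{(\log N)^{O(1)}}$, overhead $2^{\sqrt{\log N}}$ and ratio $\rho(N)$. It suffices that it works for binary labels, $B=1$, $\delta=1/4$ and $n\le N$. Write $s$ for the input length of an NP problem.*

1. *If $\rho(N)=o(\sqrt{\log N/\log\log N})$, then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{s^\gamma})$ for every $\gamma>0$.*
2. *If $\rho(N)\le(\log N)^{1/2-\gamma}$ for some $\gamma>0$, then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{(\log s)^{O(1)}})$.*

Hardness of finding stars does not by itself imply this, because a class without large stars can have large error through its shattered sets. We use the closed neighborhoods of a lexicographic power of a graph. Independent sets multiply across the levels of the power, while the rest of the graph's structure affects the shallow trace count at only two levels.

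**Remark 2.** *With $B=1$, all teaching sets can be enumerated. Hence minimizing any quantity computable in quasi-polynomial time, such as the VC or Littlestone dimension, is subject to Theorem 6.*

## 5 INSTANCE AWARE TEACHING SETTING

**Expected risk**: The teacher now knows $P$, given by rational probabilities, and minimizes
$$L(T)=\mathbb E_{D\sim P^n}\max\{P(A):A\in\mathcal F_T,\ A\cap D=\emptyset\}.$$
This is the instance aware objective of the NtN paper, for a version space learner evaluated by its worst hypothesis.

**Theorem 7.** *For $\gamma\in(0,1/4]$, a randomized teacher outputs a set $T$ of at most $\lceil B\ln N/\gamma\rceil$ examples such that, with probability at least $1-2^{-N}$,*
$$L(T)\le(1+5\gamma)\min_{|T^*|\le B}L(T^*).$$
*Its expected running time is polynomial in $N$, $n$, $1/\gamma$ and the description length of $P$.*

The guarantee is multiplicative even when the optimal risk is exponentially small.

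## 6 LIMITATIONS & CONCLUSION

We determined the approximability of instance agnostic NtN teaching in quasi-polynomial time, up to a factor $\log\log N$. A teacher reaches the threshold by removing both shattered sets and stars. Knowledge of the distribution permits a ratio arbitrarily close to $1$ for the expected risk.

Our results concern explicitly given finite classes and the worst hypothesis in the version space. The agnostic teacher is not a practical algorithm. It remains open to close the $\log\log N$ gap and to determine the best ratio in polynomial time.

# A PROOFS

We use three published results.

- **Sauer's lemma.** A family of VC dimension at most $d'$ has at most $\sum_{i\le d'}\binom mi\le(m+1)^{d'}$ traces on $m$ points.
- **Packing** (Haussler, 1995). Let $\nu$ be a probability measure, $0<\eta\le1$ and $d'\ge1$. A family of VC dimension at most $d'$ with all pairwise distances $\nu(A\triangle A')>\eta$ has at most $e(d'+1)(2e/\eta)^{d'}\le(30/\eta)^{d'}$ members. Consequently, any family of that dimension is covered by at most $(30/\eta)^{d'}$ balls of radius $\eta$ centered at its members.
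- **The PCP theorem** (Arora et al., 1998). For some constant $\theta\in(0,1)$, a polynomial time map sends satisfiable formulas to satisfiable 3CNFs. It sends unsatisfiable formulas to 3CNFs in which every assignment violates at least a $\theta$ fraction of the clauses.

We also use **greedy hitting**. Suppose each of fewer than $N$ sets has mass at least $p$ under some probability measure. By averaging, some point hits a $p$ fraction of any subcollection. Hence the greedy algorithm hits all the sets with at most $\lceil\ln N/p\rceil$ points.

## A.1 ERROR BOUNDS

*Proof of Lemma 1.* Let $\epsilon=\frac4n\log(4M'/\delta)$ and $t=\epsilon n/2$. Note that $\epsilon n\ge8$. Draw a second sample $D'\sim P^n$. By Chebyshev's inequality, a fixed region of mass more than $\epsilon$ receives at least $t$ draws of $D'$ with probability at least $1/2$. So the failure probability is at most twice the probability that some region receives no draw of $D$ and at least $t$ draws of $D'$.

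Condition on the $2n$ draws and split them randomly into $D$ and $D'$. A region receiving $j\ge t$ draws has all of them in $D'$ with probability at most $2^{-j}$. This event depends only on the region's trace on the drawn points.

Regions with $j\le k$ have at most $M'$ traces and contribute at most $M'2^{-t}$. There are at most $N\le2^{k/2}$ other regions, each contributing at most $2^{-k/2-t/2}$. The failure probability is therefore at most
$$2(M'2^{-t}+2^{-t/2})\le4M'2^{-t/2}=\delta.\qquad\square$$

*Proof of Lemma 2.* For part 1, put mass $p$ on a point of the region and mass $1-p$ on a point outside it. The region survives with probability $(1-p)^n$. Thus
$$\mathrm{err}(\mathcal G)\ge1-\delta^{1/n}\ge\min\{1/2,\ln(1/\delta)/(2n)\}.$$

For part 2 we may assume $u\ge2$. Given $u$ shattered points, put mass $p=\min\{1/(u-1),1/(4n)\}$ on each of the first $u-1$, and the remaining mass on the last. By Markov's inequality, with probability at least $1/2$, at least half of the first $u-1$ points are unseen. A region whose trace consists of exactly those unseen points survives and has mass at least $(u-1)p/2$.

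Given a star of size $2^u\le n$, let $a=2^{\lfloor u/2\rfloor}$. Put mass $p=\ln a/(2n)$ on each of $a$ star points. Since $ap\le1/2$, we can put the remaining mass on another star point. Let $Z$ count the unseen points among the first $a$. Then
$$\mathbb EZ=a(1-p)^n\ge ae^{-2pn}=1.$$
The inequality $(1-2p)^n\le(1-p)^{2n}$ gives $\mathrm{Var}\,Z\le\mathbb EZ$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/2$. The region paired with an unseen point survives and has mass $p\ge(u-1)/(8n)$. $\square$

*Proof of Proposition 3.* Let $n=2^u$, $\delta=1/4$ and $\mathcal X=\{a,b,z,z',x_1,\dots,x_n\}$. Take $h^*\equiv0$. The regions are $\emptyset$, the four sets $\{z\}\cup S$ with $S\subseteq\{a,b\}$, and the $n$ sets $\{z',x_i\}$.

Teaching $z$ leaves VC dimension $1$. Any choice outside $\{a,b,z\}$ leaves $\{a,b\}$ shattered. So every VC-minimizing choice leaves the star on $x_1,\dots,x_n$, and has error at least $(u-1)/(8n)$.

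Teaching $z'$ leaves five regions, so $\mathrm{OPT}\le4\log(80)/n$ by Lemma 1. No point hits all nonempty regions, so $\mathrm{OPT}>0$. Finally, $u=\Theta(\log N)$. $\square$

## A.2 FINDING STARS

Let $b(\ell)$ be the largest power of two dividing the positive integer $\ell$. Set
$$\eta_\ell=\frac{32^{-b(\ell)}}{40},\qquad r=\lceil80\ln N\rceil,\qquad R=\lceil12\log N\rceil.$$
For a star $\sigma$, let $U(\sigma)$ be the union of its regions.

A call of the following algorithm at height $\ell$ receives one probability measure from each of its ancestors. The initial call is $\mathrm{Find}(\lambda,\mathcal X,\mathcal G)$, with no measures.

---

**Algorithm 1** $\mathrm{Find}(\ell,X',\mathcal G';\nu_{\ell+1},\dots,\nu_\lambda)$

1. If $\ell=0$, return one pair $(x,A)$ with $A\in\mathcal G'$ and $x\in A\cap X'$. Fail if there is none.
2. Otherwise, try every center $A^\circ\in\mathcal G'$ and every list of $r$ members of $\mathcal G'$, with repetitions allowed:
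   - (a) Let $\mathcal G''=\{A\in\mathcal G':\nu_g(A\triangle A^\circ)\le\eta_\ell\text{ for all }g>\ell\}$. Let $X''$ be $X'$ minus the listed regions. Abandon this choice if $X''$ is empty. Give each point of $X''$ weight $1$.
   - (b) For $i=1,\dots,R$, let $\nu_\ell$ be the normalized weights and compute
   $$\sigma_i=\mathrm{Find}\big(\ell-1,X'',\{A\in\mathcal G'':\nu_\ell(A)\le1/40\};\nu_\ell,\dots,\nu_\lambda\big).$$
   If this call fails, abandon the choice. Otherwise, double the weights on $U(\sigma_i)\cap X''$.
   - (c) For each $(i_1,\dots,i_4)\in[R]^4$, keep a pair $(x,A)$ of $\sigma_{i_a}$ if $x\notin U(\sigma_{i_c})$ for all $c\ne a$. If some quadruple keeps at least $2^\ell$ pairs, return $2^\ell$ of them.
3. Fail if no choice returned.

---

By induction, a successful call returns a star of size $2^\ell$ with points in $X'$ and regions in $\mathcal G'$.

**Lemma 8.** *Every star $\sigma_i$ obtained in step 2(b) satisfies $\nu_\ell(U(\sigma_i))\le1/20$, for the measure $\nu_\ell$ used to obtain it.*

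*Proof.* Give each successful call a *representative*. At height $0$ this is the returned region, and at positive height it is the successful center. The *children* of a call are the four subcalls merged in step 2(c), counted with multiplicity. Every region of $\sigma_i$ represents a leaf in the resulting tree, whose root has height $\ell-1$.

Consider a call in this tree at height $j\ge1$. The representatives of its descendants belong to its family $\mathcal G''$. They are therefore within $\nu_\ell$-distance $\eta_j$ of its own representative.

Set $j_0=\ell-1$ and $j_{a+1}=j_a-b(j_a)$, stopping at $0$. Each step clears the lowest nonzero binary digit, so the numbers $b(j_a)$ are strictly increasing powers of two. In particular,
$$j_0-j_{a+1}=b(j_0)+\dots+b(j_a)<2b(j_a).$$

Let $W_a$ be the union of the representatives at height $j_a$. The root's representative comes from its input family, so $\nu_\ell(W_0)\le1/40$. There are $4^{j_0-j_{a+1}}\le16^{b(j_a)}$ calls at height $j_{a+1}$. Comparing each with its ancestor at height $j_a$ gives
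$$\nu_\ell(W_{a+1}\setminus W_a)\le16^{b(j_a)}\eta_{j_a}=\frac{2^{-b(j_a)}}{40}.$$
These increments sum to less than $1/40$. The last of the sets $W_a$ contains $U(\sigma_i)$. $\square$

**Lemma 9.** *If all $R$ subcalls in step 2(b) succeed, then step 2(c) returns.*

*Proof.* By Lemma 8, the final total weight is at most $N(21/20)^R$. A point of $X''$ lying in $c$ of the sets $U(\sigma_i)$ has weight $2^c$. Thus
$$c\le\log N+R\log(21/20)\le R/6.$$
Choose $i_1,\dots,i_4$ independently and uniformly. Conditional on $i_a$, each pair of $\sigma_{i_a}$ is discarded with probability at most $3/6$. The expected number kept is at least $4\cdot2^{\ell-1}/2=2^\ell$. $\square$

**Lemma 10.** *Define $m_0=2$ and*
$$m_\ell=2\,(30\lambda/\eta_\ell)^{d'}\,(rk+1)^{d'}\,m_{\ell-1}.$$
*A call at height $\ell$ with $M(X',\mathcal G')\ge m_\ell$ succeeds, whatever measures it receives.*

*Proof.* We use induction on $\ell$. At height $0$, one of two distinct traces is nonempty.

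For $\ell\ge1$, choose $Y\subseteq X'$ and at least $m_\ell$ regions of $\mathcal G'$ with distinct traces on $Y$, all of size at most $k$. We exhibit a successful choice in step 2.

*(Choosing the center).* Let $\bar\nu$ be the average of the received measures, so $\nu_g\le\lambda\bar\nu$ for each $g>\ell$. By the packing bound, some ball of $\bar\nu$-radius $\eta_\ell/\lambda$, centered at a chosen region $A^\circ$, contains a subfamily $\mathcal C$ of the chosen regions with
$$|\mathcal C|\ge2(rk+1)^{d'}m_{\ell-1}.$$
With this center, $\mathcal C\subseteq\mathcal G''$. If there are no received measures, take any center and let $\mathcal C$ consist of all the chosen regions.

*(Choosing the list).* Call a point *frequent* if it lies in more than $1/80$ of the members of $\mathcal C$. A list of $r$ independent uniform members misses a given frequent point with probability at most $e^{-r/80}\le1/N$. Since $|\mathcal X|<N$, some list covers every frequent point. Choose that list and let $Z$ be its union.

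We have $|Z\cap Y|\le rk$. Members of $\mathcal C$ with the same trace on $Y\setminus Z$ have distinct traces on $Y\cap Z$. By Sauer's lemma, each trace on $Y\setminus Z$ is therefore shared by at most $(rk+1)^{d'}$ members. In particular, $Y\setminus Z\subseteq X''$ is nonempty.

*(The subcalls).* Let $\nu_\ell$ be any probability measure on $X''$. No point of $X''$ is frequent, so the average of $\nu_\ell(A)$ over $\mathcal C$ is at most $1/80$. At least half of $\mathcal C$ thus satisfies $\nu_\ell(A)\le1/40$. These members have at least $m_{\ell-1}$ distinct traces of size at most $k$ on $Y\setminus Z$. Every subcall succeeds by induction, and Lemma 9 applies. $\square$

*Proof of Theorem 4.* Each power of two contributes at most $\lambda$ to $\sum_{\ell\le\lambda}b(\ell)$, so this sum is at most $\lambda(1+\log\lambda)$. Hence
$$\log m_\lambda=1+\lambda+d'\sum_{\ell=1}^\lambda\Big(5b(\ell)+\log(1200\lambda)+\log(rk+1)\Big)=O(d'\lambda\log\log N).$$
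By Lemma 10, failure implies $M(\mathcal G)<m_\lambda$. Each call makes at most $N^{r+1}R$ subcalls and the recursion has depth $\lambda$, which gives the running time. $\square$

## A.3 THE INSTANCE AGNOSTIC TEACHER

We may assume $B\le|\mathcal X|$. A *$u$-obstacle* is one of the following:

- a family of $2^{2u}$ regions that shatters $2u$ points;
- if $2^u\le n$, the regions of a star of size $2^{u+1}$.

To search a family for a $u$-obstacle, we enumerate all sets of $2u$ points. If $2^u\le n$, we also run Algorithm 1 with $\lambda=u+1$.

---

**Algorithm 2** AgnosticTeach

1. Run greedy hitting on the nonempty regions for at most $\lceil B\ln N\rceil$ steps. If it hits them all, return its points.
2. For $u=1,2,\dots$, reset the weight of every input to $1$ and repeat the following $\lceil5B\ln N\rceil$ times:
   - (a) Let $\nu$ be the normalized weights. Search $\mathcal G=\{A\in\mathcal F:\nu(A)<1/(8B)\}$ for a $u$-obstacle.
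   - (b) If none is found, return a greedy hitting set $T$ for $\mathcal F\setminus\mathcal G$.
   - (c) Otherwise, multiply the weight of each $x$ by $1+\phi(x)$, where $\phi(x)$ is the fraction of the obstacle's regions that contain $x$.

---

*Proof of Theorem 5.* No obstacle exists for $u>\log N$, so the algorithm halts in time $N^{O(\log^2N)}$. Greedy hitting gives the bound on the number of examples.

Let $T^*$ be an optimal teaching set. If $T^*$ hits all nonempty regions, step 1 returns. Whenever step 1 returns, the error is zero. If $\mathrm{OPT}\ge1/2$, every output has ratio at most $2$. In the remaining case, Lemma 2 gives
$$n\cdot\mathrm{OPT}\ge\tfrac12\ln(1/\delta)\ge\ln2.\tag{1}$$
Set $u^*=\lfloor8n\cdot\mathrm{OPT}\rfloor+2$. By (1), $u^*\le11n\cdot\mathrm{OPT}$.

*(The algorithm returns with $u\le u^*$).* By Lemma 2, $\mathcal F_{T^*}$ shatters no $u^*$ points. If $2^{u^*}\le n$, it also contains no star of size $2^{u^*}$.

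It follows that $T^*$ hits at least half of the regions in every $u^*$-obstacle. For a star, this holds because the surviving pairs again form a star. For a shattering family, it follows from Sauer's lemma and
$$\sum_{i<u^*}\binom{2u^*}i\le2^{2u^*-1}.$$

Each update at stage $u^*$ therefore has $\sum_{x\in T^*}\phi(x)\ge1/2$. Since $1+y\ge2^y$ on $[0,1]$, after $\tau\ge1$ updates some point of $T^*$ has weight at least $2^{\tau/(2B)}$.

On the other hand, $\sum_x\nu(x)\phi(x)$ is the average mass of the obstacle's regions, which is less than $1/(8B)$. So the total weight is at most $Ne^{\tau/(8B)}$. Comparing the two bounds gives
$$\tau\le\frac{B\ln N}{(\ln2)/2-1/8}<5B\ln N.$$
Thus stage $u^*$, if reached, returns.

*(The error of the output).* Suppose the algorithm returns at stage $u\le u^*$ with light family $\mathcal G$. Then $\mathcal F_T\subseteq\mathcal G$, and $\mathcal G$ has VC dimension at most $d'=\min\{d,2u\}\ge1$. Let $M'$ be the quantity in Lemma 1.

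If $2^u>n$, then $\log M'\le d'\log(2n+1)\le d'(u+1)$. Otherwise Algorithm 1 failed on $\mathcal G$, and Theorem 4 applies. In both cases,
$$\log M'=O(d'u\log\log N).$$
We also have $\log M'\le\log N$. Using $d'\le2u$ and taking the geometric mean of these bounds gives $\log M'=O(u\sqrt{\log N\log\log N})$. Using $d'\le d$ gives $\log M'=O(ud\log\log N)$.

Finally, Lemma 1 yields
$$\mathrm{err}(\mathcal F_T)\le\frac4n\Big(\log M'+\log\frac4\delta\Big).$$
The claimed ratio follows from $u/n\le11\,\mathrm{OPT}$ and (1). $\square$

## A.4 THE LOWER BOUND

Let $G$ be a graph on a set $V$ of $q$ vertices, with independence number $\alpha$. For a word $v\in V^m$, define
$$A_v=\{v\}\cup\{y\in V^m\setminus\{v\}:\ y_i\text{ is adjacent to }v_i\text{ at the first index }i\text{ with }y_i\ne v_i\}.$$

**Lemma 11.** *The family $\{A_v:v\in V^m\}$ contains a star of size $\alpha^m$. On any $Y\subseteq V^m$ and for any integer $k\ge1$, it has at most*
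$$(1+m\alpha^mq)(1+kmq)$$
*traces of size at most $k$.*

*Proof.* If $I$ is independent, the pairs $(v,A_v)$ with $v\in I^m$ form a star.

For a prefix $p$, let $Y_p$ be the set of words in $Y$ that extend $p$. Call $p$ *heavy* if $|Y_p|>k$. A full word is never heavy. Call $v$ *shallow* if $|A_v\cap Y|\le k$.

Suppose $pa$ and $pa'$ are distinct heavy prefixes of shallow words, where $a,a'\in V$. Then $a$ and $a'$ are nonadjacent. Otherwise, every word $v$ extending $pa$ would satisfy $Y_{pa'}\subseteq A_v$ and could not be shallow. Consequently, shallow words have at most $\alpha^i$ distinct heavy prefixes of length $i$.

Given a shallow word $v$, let $p$ be its shortest prefix that is not heavy. Either $p$ is empty or it extends one of the heavy prefixes just counted by one letter. There are at most $1+m\alpha^mq$ possibilities for $p$.

Let $p'$ be the shortest prefix of $v$ with $Y_{p'}=\emptyset$, or $v$ itself if there is none. Then $p'$ determines $A_v\cap Y$. Indeed, if $Y_{p'}=\emptyset$, every word of $Y$ first differs from $v$ within $p'$.

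The prefix $p'$ extends $p$. Since $|Y_p|\le k$, at most $km$ prefixes of length less than $m$ extend $p$ and can be extended to a word of $Y$. Either $p'=p$, or $p'$ adds one letter to such a prefix. This leaves at most $1+kmq$ possibilities for $p'$ given $p$. $\square$

**Lemma 12.** *Given a formula $\varphi$ of size at most $s$ and an integer $t\ge1$, one can sample, in time $2^{O(t)}s^{O(1)}$, a graph with exactly $q$ vertices. Here $q$ depends only on $t$, and $7t\le\log q=O(t)$. If $\varphi$ is satisfiable, then $\alpha\ge2^t$. Otherwise $\alpha\le s^{O(1)}$, except with probability $2^{-ts}$.*

*Proof.* Apply the PCP theorem, obtaining a 3CNF with at most $s'=s^{O(1)}$ variables. Put $w=\lceil2t/\theta\rceil$ and draw $2^t$ independent tuples, each of $w$ independent uniform clauses.

Create a vertex for each tuple index and each assignment to that tuple's variables that satisfies all its clauses. Join two vertices if their assignments disagree on a variable. Pad to $q=2^t8^w$ vertices using vertices adjacent to all others.

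A satisfying assignment gives an independent set of size $2^t$. Conversely, an independent set of size $K\ge2$ gives one assignment that satisfies $K$ of the tuples.

If $\varphi$ is unsatisfiable, a fixed assignment satisfies each tuple independently with probability at most $(1-\theta)^w\le2^{-2t}$. Taking $K=s'+s$, a union bound gives
$$\mathbb P(\alpha\ge K)\le2^{s'}\,2^{tK}\,2^{-2tK}\le2^{-ts}.\qquad\square$$

*Proof of Theorem 6.* We use the teacher to solve SAT on formulas of size $s$, for large $s$. Let $m\ge2$ be an integer chosen below. Put $t=m\lceil\log s\rceil$, and let $q$ be as in Lemma 12.

*(The teaching instance).* Given $q$ formulas of size at most $s$, sample a graph for each. For formula $j$, create a block consisting of a fresh copy of $V^m$ and one further point $z_j$. The regions of this block are the sets $A_v\cup\{z_j\}$ for its graph. The class consists of the indicators of all these regions and the target $h^*\equiv0$. Set $B=1$, $\delta=1/4$ and $n=2^{tm}$.

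We have $q^{m+1}\le N\le4q^{m+1}$. Thus $n\le N$ and
$$\log N=\Theta(m^2\log s).\tag{2}$$
Since $\log q\ge7m$, we also have $\log N\le(m+1)\log q+2<(\log q)^2$. The teacher therefore returns fewer than $q$ points and leaves some block untouched.

*(A unique satisfiable formula must be touched).* Assume that the graphs satisfy the conclusions of Lemma 12 and that only formula $j$ is satisfiable. Teaching $z_j$ removes all regions of its block. Applying Lemma 11 to each other block and summing the counts gives
$$\log M(\mathcal F_{\{z_j\}})=O\big(\log q+m\log s+\log(km)\big)=O(t).$$
By Lemma 1, $\mathrm{OPT}=O(t/n)$.

A teaching set that misses block $j$ leaves a star of size $2^{tm}=n$. By Lemma 2, its error is at least $(tm-1)/(8n)$. Hence there is an absolute constant $c>0$ such that the teacher must touch block $j$ whenever
$$\rho(N)\le cm.\tag{3}$$

*(Solving SAT).* Assume (3). Given $q$ formulas, run the teacher and discard one formula whose block is untouched. If exactly one of the formulas was satisfiable, it is kept. If at least two were satisfiable, at least one is kept.

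Now maintain a list of partial assignments to the input formula, starting with the empty assignment. For each variable in turn, extend every entry in both ways. While the list has at least $q$ entries, apply the discarding rule to the restricted formulas of any $q$ of them.

If the input is satisfiable, the list always contains a partial assignment that extends to a satisfying one. At the end, we test the remaining assignments and accept only if one satisfies the formula.

The procedure makes at most $2sq$ calls to the teacher and samples at most $2sq^2$ graphs. The probability that any graph violates Lemma 12 is at most $2sq^22^{-ts}=o(1)$. This is a one-sided error algorithm for SAT with running time $2^{(\log N)^{O(1)}}$.

*(Choosing $m$).* For part 1, take $m=\lceil s^\xi\rceil$ for a constant $\xi>0$. By (2), $\sqrt{\log N/\log\log N}=O_\xi(m)$, so $\rho(N)=o(m)$ and (3) holds for large $s$. The running time is $2^{s^{O(\xi)}}$, and $\xi$ is arbitrary.

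For part 2, we may assume $\gamma<1/2$. Take $m=\lceil(\log s)^{1/\gamma}\rceil$. Then
$$\rho(N)=O\big(m^{1-2\gamma}\sqrt{\log s}\big)=o(m),$$
so (3) again holds. By (2), the running time is quasi-polynomial in $s$. $\square$

## A.5 THE INSTANCE AWARE TEACHER

*Proof of Theorem 7.* Delete regions of mass $1$, which never survive. Define a distribution $Q$ on samples as follows: choose $A\in\mathcal F$ uniformly, then draw $n$ independent points from $P$ conditioned on $\mathcal X\setminus A$. Its density with respect to $P^n$ is
$$w(D)=\frac1{|\mathcal F|}\sum_{A:\,A\cap D=\emptyset}(1-P(A))^{-n}.$$
This is positive because $\emptyset\in\mathcal F$. For each $T\subseteq\mathcal X$, let
$$Z_T(D)=\frac{\max\{P(A):A\in\mathcal F_T,\ A\cap D=\emptyset\}}{w(D)}.$$
Then $\mathbb E_QZ_T=L(T)$. If $A$ attains the maximum, we have
$$0\le Z_T(D)\le|\mathcal F|\,P(A)(1-P(A))^n\le N\,L(T).$$

Draw $J=\lceil9N^2/\gamma^2\rceil$ independent samples $D_j\sim Q$, and let $\hat L(T)$ be the average of the values $Z_T(D_j)$. By the multiplicative Chernoff bound and a union bound,
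$$(1-\gamma)L(T)\le\hat L(T)\le(1+\gamma)L(T)\quad\text{for all }T\subseteq\mathcal X,$$
except with probability $2^{N+1}e^{-3N}\le2^{-N}$. Assume these inequalities hold.

Writing $z(A)=\sum_{x\in A}z_x$, solve the linear program
$$\min_{y,z\ge0}\ \frac1J\sum_j\frac{y_j}{w(D_j)}\qquad\text{s.t.}\quad z(\mathcal X)=B,\qquad y_j\ge P(A)(1-z(A))\ \text{ whenever }A\cap D_j=\emptyset.$$
Let $T^*$ be an optimal teaching set. Its indicator, padded to total mass $B$, shows that the optimum is at most $\hat L(T^*)$.

Use greedy hitting to find a set $T$ of at most $\lceil B\ln N/\gamma\rceil$ points that hits every region with $z(A)\ge\gamma$. Every region in $\mathcal F_T$ that avoids $D_j$ then satisfies $P(A)\le y_j/(1-\gamma)$. Therefore
$$L(T)\le\frac{\hat L(T)}{1-\gamma}\le\frac{\hat L(T^*)}{(1-\gamma)^2}\le\frac{1+\gamma}{(1-\gamma)^2}L(T^*)\le(1+5\gamma)L(T^*).\qquad\square$$
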